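# MINIMUM IMPURITY PARTITIONS FOR ALL IMPURITIES AT ONCE

Claude

*Autonomous unpublished manuscript*

Let $C$ be a $k$ way partition of the range of $X$, let $Y=E(U|X)\in\mathbb R^n$, and let $\Psi(C)$ be the impurity of $C$ under a concave function $\phi$. Burshtein, Della Pietra, Kanevsky and Nádas showed that, for each $\phi$, some partition of the range of $Y$ into convex cells is at least as good as $C$. We show that these partitions can all be taken from a single monotone family $C_t$, $0<t<1$, which does not depend on $\phi$ and whose separating hyperplanes have fixed directions. We also determine the price of choosing only $N$ convex partitions before $\phi$ is known. The best of them can be guaranteed an excess impurity at most $\{1-(1-1/k)^N\}^{-1}$ times that of $C$, so one partition comes within a factor $k$ for every $\phi$. For a monotone list the factor is $1+(k-1)/N$. Both constants are independent of $n$ and are best possible for every $k$ and $N$. The results hold for every integrable $Y$, and they extend the convex cell theorem to infinite dimension.

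*AMS subject classifications.* Primary 62H30, 62C05; secondary 52A20.

*Key words and phrases.* Partitioning, concave impurity, decision trees, power diagrams, complete classes, isotonic regression.

## 1. Introduction.

Let $X$ have distribution $P$ on $\mathscr X$, with $P$ complete, and let $U$ be a random vector in $\mathbb R^n$ with integrable coordinates. We allow $1\le n\le\infty$, where $\mathbb R^\infty$ is the space of real sequences. Regard $Y=E(U|X)$ as a function on $\mathscr X$, and put $Z=(Z_0,Z_1,\dots)=(1,Y)$.

Fix $\mathscr C=\{1,\dots,k\}$ with $k\ge2$. A *randomized partition* is a measurable map $q$ from $\mathscr X$ to the probability vectors on $\mathscr C$. An ordinary partition $C:\mathscr X\to\mathscr C$ is identified with $q_c=1\{C=c\}$. The *moments* of $q$ are
$$w_c(q)=E\,q_cZ=(p_c,m_c),\qquad c\in\mathscr C,$$
and we write $q\sim q'$ if $w(q)=w(q')$.

Let $\mathscr U$ be a convex set containing all possible cell means $m_c/p_c$. For $n<\infty$ the convex hull of the range of $U$ will do. For $\phi:\mathscr C\times\mathscr U\to\mathbb R$, concave in its second argument, the impurity of $q$ is
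$$\Psi(q)=\sum_{c:\,p_c>0}p_c\,\phi(c,m_c/p_c).\tag{1}$$
Each term of (1) is concave and positively homogeneous in $w_c$, so $\Psi$ is concave in $q$. We call $\phi$ *label free* if it does not depend on $c$. Let $\Psi^*$ be the infimum of $\Psi$ over ordinary partitions. When $\Psi^*>-\infty$, the *regret* is $\rho=\Psi-\Psi^*$.

For $n<\infty$, Theorem 1 of Burshtein, Della Pietra, Kanevsky and Nádas (1992) says that for every $C$ and every $\phi$ there is a map $\tilde C$ with convex cells such that $\Psi(\tilde C(Y))\le\Psi(C)$. The whole of $\tilde C$ is constructed from $\phi$. We ask how much of it has to be.

Later work has followed three lines. The first concerns optimality conditions and search [Chou (1991), Coppersmith, Hong and Hosking (1999)]. For $\mathscr X$ of size $m$, Onn and Schulman (2001) reduced the search to the $O(m^{(n+1)(k-1)-1})$ vertices of the polytope of moments. Carathéodory's theorem then gives, for each $C$, a list of $(n+1)(k-1)+1$ vertices that serves for all $\phi$. The length of this list grows with $n$, and nothing relates its members to one another.

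The second line concerns continuous laws and label free $\phi$. Pötzelberger (2000a) characterized the quantizations that are maximal in the convex order for laws without linear components, and showed (2000b) that the characterization must be modified for other laws. See also Pötzelberger and Strasser (2001) and, on hierarchical power diagrams, Whitmeyer (2026). For an absolutely continuous law on a compact convex set, Kleiner, Moldovanu, Strack and Whitmeyer [(2024), Proposition 3] obtain one convex partition that is at least as good as $C$ for all label free $\phi$. That conclusion fails for the atomic laws that arise from nominal predictors (Section 3).

The third line is geometric. Artstein-Avidan, Falah and Slomka (2024) proved that each point of a zonotope is the midpoint of a vertex and a point of the zonotope. This gives the case of Theorem 2(a) below in which $k=2$ and $\mathscr X$ is finite. Their proof adds one segment at a time, whereas for $k>2$ the polytope of moments is a sum of simplices.

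We treat all $k$, all laws and all dimensions, under any one of the following conditions.

(A) $n<\infty$.

(B) $\phi$ is a Bayes risk: for each $c$ there is a family $\mathscr F_c$ of integrable functions on $\mathscr X$ such that, for all $q$, the $c$th term of (1) equals $\inf_{f\in\mathscr F_c}E\,q_cf$.

(C) $\phi$ is bounded below.

Condition (A) is exactly the setting of Burshtein et al. In Section 2 we reduce the dependence on $\phi$ to one real threshold, and we bound the loss from removing it altogether. In Section 3 we show that the bounds are exact. Section 4 contains examples.

## 2. Results.

Throughout, $\arg\min$ denotes the least minimizing index. A map $s:\mathbb R^n\to\mathbb R^k$ is *affine* if each $s_c$ is an affine function of finitely many coordinates.

A *convex partition* is a map $\tilde C:\mathbb R^n\to\mathscr C$ with convex cells such that $\tilde C(Y)$ is an almost sure limit of partitions $\arg\min_c s^r_c(Y)$ with $s^r$ affine. The last requirement makes $\tilde C(Y)$ measurable. We impose it because convexity alone says little when $n=\infty$. We write $w(\tilde C)$, $\Psi(\tilde C)$ and $\rho(\tilde C)$ for the values at $\tilde C(Y)$.

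**THEOREM 1.** *For any partition $q^0$, randomized or not, there exists $S:\mathbb R^n\to[0,\infty]^k$, with $\min_cS_c=0$ and not depending on $\phi$, such that the maps*
$$C_t(y)=\arg\min_{c\in\mathscr C}\,\{S_c(y)-ct\},\qquad 0<t<1,$$
*have the following properties.*

(i) *Each $C_t$ is a convex partition, and $C_t(y)$ is nondecreasing in $t$. If $n<\infty$, the cells are Borel sets, and there are unit vectors $u_{ij}$, $i<j$, such that for every $t$*
$$u_{ij}\cdot y\le u_{ij}\cdot y'\quad\text{whenever } C_t(y)=i,\ C_t(y')=j.$$

(ii) $w(q^0)=\int_0^1w(C_t)\,dt$.

(iii) *For every $\phi$ satisfying* (A) *or* (B) *there is a $t$ with $\Psi(C_t)\le\Psi(q^0)$. Under* (A), *$t$ can be taken from a set of at most $(n+1)(k-1)+1$ values that does not depend on $\phi$.*

The proof selects the randomized partition of least norm among those with the given moments. Least norm selection is used in this spirit by Gutmann, Kemperman, Reeds and Shepp (1991), and the projection form (2) of such solutions is familiar from constrained interpolation [Micchelli and Utreras (1988)]. Here the norm is applied to the cumulative probabilities of the labels.

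PROOF. Let
$$D=\{Q\in\mathbb R^{k-1}:0\le Q_1\le\dots\le Q_{k-1}\le1\},$$
with the conventions $Q_0=0$ and $Q_k=1$, and let $\Pi$ be the Euclidean projection onto $D$. Describe a randomized partition by $Q_i=q_1+\dots+q_i$. The randomized partitions then form the closed convex set $\mathscr Q\subset L^2(P;\mathbb R^{k-1})$ of maps into $D$. Let $Q^0$ correspond to $q^0$.

*Step 1: a penalized problem.* Put $e_{ia}(Q)=E(Q_i-Q^0_i)Z_a$. This is affine in $Q$, and it is continuous on $\mathscr Q$ by dominated convergence. For $r=1,2,\dots$ define
$$J_r(Q)=E|Q|^2+r\sum_{i<k}\ \sum_{a=0}^{\min(r,n)}e_{ia}(Q)^2.$$
Being continuous and strongly convex, $J_r$ has a minimizer $Q^r\in\mathscr Q$. With $v_r=J_r(Q^r)$ we have
$$J_r(Q)\ge v_r+E|Q-Q^r|^2\qquad\text{for all } Q\in\mathscr Q.$$
Since $J_r\le J_{r'}$ for $r<r'$, it follows that $E|Q^{r'}-Q^r|^2\le v_{r'}-v_r$. Also $v_r\le J_r(Q^0)\le k-1$. Hence $v_r$ converges, and $Q^r$ converges in $L^2$.

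From now on $Q$ denotes the limit and $q$ the corresponding randomized partition. For $r\ge a$ we have $e_{ia}(Q^r)^2\le(k-1)/r$. Thus $e_{ia}(Q)=0$ for all $i$ and $a$, which means that $q\sim q^0$.

*Step 2: construction of $S$.* Put $y_0=1$ and
$$\tau^r_i(y)=-r\sum_{a=0}^{\min(r,n)}e_{ia}(Q^r)\,y_a,\qquad s^r_c=\sum_{i<c}\tau^r_i .$$
The first order condition at $Q^r$ is
$$E\,(Q^r-\tau^r(Y))\cdot(Q'-Q^r)\ge0\qquad\text{for all }Q'\in\mathscr Q.$$
Take $Q'=\Pi\tau^r(Y)$. The projection satisfies $(\tau^r(Y)-Q')\cdot(Q'-Q^r)\ge0$ pointwise. Adding the two inequalities gives $E|Q'-Q^r|^2\le0$, so
$$Q^r=\Pi\tau^r(Y)\quad\text{a.s.}\tag{2}$$

Pass to a subsequence and renumber it so that, almost surely, $|Q^r-Q|<1/r$ for all large $r$. Let $S$ be the pointwise cluster point of $s^r-\min_cs^r_c$ supplied by Proposition 1. Applying parts (a) and (b) of Proposition 2 to (2), we obtain, outside one null set,
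$$C_t(Y)=c\iff Q_{c-1}<t\le Q_c\qquad\text{for all } t\in(0,1),\ c\in\mathscr C.\tag{3}$$

*Step 3: proof of* (i). For later use we consider any $0<t_1\le\dots\le t_{k-1}<1$ and the map
$$\tilde C(y)=\arg\min_c\Big\{S_c(y)-\sum_{i<c}t_i\Big\}.\tag{4}$$
This is $C_t$ when all the $t_i$ equal $t$. Its cells are convex by Proposition 1. By (3) and Proposition 2(c),
$$\tilde C(Y)=\arg\min_c\sum_{i<c}(Q_i-t_i)\quad\text{a.s.}\tag{5}$$
In the same way, (2) and Proposition 2 give, for $r>1/t_1$,
$$\arg\min_c\Big\{s_c^r(Y)-\sum_{i<c}(t_i-1/r)\Big\}=\arg\min_c\sum_{i<c}(Q^r_i-t_i+1/r)\quad\text{a.s.}$$
For large $r$, each summand on the right exceeds $Q_i-t_i$ by an amount in $(0,2/r)$. The resulting perturbation of the sums in (5) increases with $c$ and tends to zero, so it eventually leaves the least minimizer unchanged. Hence (4) is a convex partition.

Monotonicity in $t$ is immediate from the definition of $C_t$. The assertions for $n<\infty$ are in Proposition 1.

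*Step 4: proof of* (ii) *and* (iii). By (3), $\int_0^11\{C_t(Y)=c\}\,dt=q_c$ a.s. Fubini's theorem and $q\sim q^0$ give (ii).

Assume (A). The arrays $w(C_t)$ satisfy $\sum_cw_c=EZ$, so they lie in an affine space of dimension $(n+1)(k-1)$. In finite dimension the mean of an integrable function lies in the convex hull of its range. By (ii) and Carathéodory's theorem, $w(q^0)$ is therefore a convex combination of at most $(n+1)(k-1)+1$ of the $w(C_t)$. For each $\phi$, concavity shows that one of these has $\Psi(C_t)\le\Psi(q^0)$.

Assume (B). Choose $f^r_c\in\mathscr F_c$ with $\sum_cE\,q_cf^r_c\le\Psi(q)+1/r$, and put
$$F_r(t)=\sum_cE\,1\{C_t(Y)=c\}f^r_c.$$
Then $F_r$ is bounded and measurable, $F_r(t)\ge\Psi(C_t)$, and $\int_0^1F_r\le\Psi(q)+1/r$. Thus $\int_0^1\inf_rF_r\le\Psi(q)$, and some $t$ satisfies $\Psi(C_t)\le\inf_rF_r(t)\le\Psi(q)=\Psi(q^0)$. □

Geometrically, Theorem 1 says that $q^0$ alone fixes the directions of all the separating hyperplanes. As $t$ increases, the hyperplanes move parallel to themselves and points pass only to higher labels. The impurity merely decides where to stop. Under (A) the same proof covers every quasiconcave function of the moments.

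The partition $Q$ minimizes $E|Q|^2$ subject to $q\sim q^0$, because $E|Q^r|^2\le J_r(Q')=E|Q'|^2$ for every $Q'$ with the given moments. If $\mathscr X$ has $m$ points, this is a convex quadratic program in $m(k-1)$ variables. For rational data it can be solved in time polynomial in the input size, with $n$ and $k$ part of the input [Kozlov, Tarasov and Khachiyan (1979)]. Formula (3) then lists the family, which has at most $m(k-1)+1$ distinct members on $\mathscr X$, without any evaluation of $\phi$.

We next limit the number of partitions independently of the dimension.

**THEOREM 2.** *Let $q^0$ be any partition, randomized or not. The convex partitions below can be chosen independently of $\phi$, so that the inequalities hold for every $\phi$ that satisfies* (A), (B) *or* (C) *and has $\Psi^*>-\infty$.*

(a) *There are convex partitions $\tilde C_1,\tilde C_2,\dots$ with*
$$\sum_{j\ge1}\frac1k\Big(1-\frac1k\Big)^{j-1}\rho(\tilde C_j)\le\rho(q^0).$$
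*In particular $\rho(\tilde C_1)\le k\rho(q^0)$, and for every $N$*
$$\min_{j\le N}\rho(\tilde C_j)\le\frac{\rho(q^0)}{1-(1-1/k)^N}.\tag{6}$$

(b) *For every $N$ there are convex partitions $\hat C_1\le\dots\le\hat C_N$, all of the form* (4) *with the same $S$, such that*
$$\min_{j\le N}\rho(\hat C_j)\le\frac1N\sum_{j\le N}\rho(\hat C_j)\le\Big(1+\frac{k-1}N\Big)\rho(q^0).\tag{7}$$

PROOF. Take $S$, $Q$ and $q$ from the proof of Theorem 1, and put $M=N+k-1$. For $1\le j\le N$ let $\hat C_j$ be the partition (4) with $t_i=(j+i-1)/M$. Raising $j$ by one subtracts $(c-1)/M$ from the $c$th expression in (4), so $\hat C_j\le\hat C_{j+1}$.

If $\hat C_j(Y)=c$, then by (3) and Proposition 2(c),
$$\Big[\frac{j+c-2}M,\ \frac{j+c-1}M\Big]\subset[Q_{c-1},Q_c].$$
For fixed $c$ and different $j$, the intervals on the left have disjoint interiors. Hence $q_c\ge M^{-1}\#\{j:\hat C_j(Y)=c\}$ a.s. The remainders are nonnegative and sum over $c$ to $(k-1)/M$. There is therefore a randomized partition $q'$ with
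$$w(q^0)=\frac1M\sum_{j\le N}w(\hat C_j)+\frac{k-1}M\,w(q').\tag{8}$$

Now use (8) with $N=1$, apply it again to $q'$, and continue. This iteration is standard; compare Aron and Lohman (1987). With $\alpha_j=k^{-1}(1-1/k)^{j-1}$, it gives convex partitions $\tilde C_j$ and randomized partitions $q^{(N)}$ such that, for all $N$,
$$w(q^0)=\sum_{j\le N}\alpha_jw(\tilde C_j)+(1-1/k)^N\,w(q^{(N)}).\tag{9}$$

We claim that $\Psi\ge\Psi^*$ on all randomized partitions. Under (A) or (B) this follows from Theorem 1(iii). Under (C), add a constant to $\phi$ so that $\phi\ge0$. Concavity and (9) give $\sum_{j\ge1}\alpha_j\Psi(\tilde C_j)\le\Psi(q^0)$. The $\alpha_j$ sum to one, so
$$\Psi(\tilde C_j)\le\Psi(q^0)\quad\text{for some } j.\tag{10}$$
As $q^0$ was arbitrary, the claim follows.

Thus $\rho$ is a nonnegative concave function of the moments. Applying it to (9) and (8), and dropping the last terms, proves (a) and (b). □

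Theorem 1(iii) and (10) remove the restriction to finite dimension from the theorem of Burshtein et al.

**COROLLARY.** *Let $n=\infty$ and let $\phi$ satisfy* (B) *or* (C). *For every $C$ there is a convex partition $\tilde C$ with $\Psi(\tilde C)\le\Psi(C)$.*

No continuity of $\phi$ is needed under (C), and the infimum in (B) need not be attained. Our last result in this section connects Theorem 1 with the work on continuous laws.

**THEOREM 3.** *Let $n<\infty$. For every $C$ there are a family $C_t$ with property* (i) *of Theorem 1 and a union $H$ of at most $k(k-1)/2$ hyperplanes such that:*

(i) *for every label free $\phi$, some $t$ has $\Psi(C_t)\le\Psi(C)$;*

(ii) *almost surely on $\{Y\notin H\}$, the label $C_t(Y)$ does not depend on $t$.*

PROOF. Say that $w$ *refines* $w'$ if $w'_c=\sum_jA_{jc}w_j$ for some $k\times k$ matrix $A$ whose rows are probability vectors. This relation is closed and transitive. For label free $\phi$, concavity and homogeneity show that refining does not increase $\Psi$.

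The set of all arrays $w(q)$ is compact, because the randomized partitions are weak\* compact in $L^\infty$. Among the arrays in this set that refine $w(C)$, consider those that maximize the sum $\sum_c|w_c|$ of Euclidean norms. From these choose one, $w$, with the fewest nonzero $w_c$. Apply Theorem 1 to a partition with moments $w$. This gives (i).

Let $q$ be the partition constructed in that proof, so that $w(q)=w$. Fix $i\ne j$ and put $h=\min(q_i,q_j)$. We claim that some hyperplane contains $Y$ a.s. on $\{h>0\}$. Suppose not. Then $w_i,w_j\neq0$, and $E\,h|v\cdot Z|>0$ for all $v\ne0$. The symmetric convex set $\{E\,hfZ:|f|\le1\}$ therefore spans $\mathbb R^{n+1}$ and is a neighborhood of the origin.

Choose $\varepsilon>0$ and $|f|\le1$ with $E\,hfZ=\varepsilon w_j$. Replacing $(q_i,q_j)$ by $(q_i-hf,\,q_j+hf)$ changes $(w_i,w_j)$ into $(w_i-\varepsilon w_j,\,(1+\varepsilon)w_j)$. The new array refines $w$, so maximality gives
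$$|w_i-\varepsilon w_j|+\varepsilon|w_j|\le|w_i|.$$
This is equality in the triangle inequality, and hence $w_i$ is a positive multiple of $w_j$. Merging the labels $i$ and $j$ now gives an array that refines $w$, has the same sum of norms and has fewer nonzero members. This contradiction proves the claim.

Let $H$ be the union of the hyperplanes so obtained. Almost surely on $\{Y\notin H\}$ only one $q_c$ is positive, and (3) gives (ii). □

If the law of $Y$ gives no mass to hyperplanes, the family reduces to a single partition, and we recover the result for continuous laws quoted in Section 1.

## 3. Characterization of the best constants.

We now show that (6) and (7) cannot be improved. This remains so if $\phi$ must be label free and the list may contain arbitrary functions of $Y$.

**THEOREM 4.** *Let $k\ge2$, $N\ge1$ and $1\le K<\{1-(1-1/k)^N\}^{-1}$. There is a problem with $\mathscr X$ and $n$ finite, and an ordinary partition $C$, such that for any maps $\sigma_1,\dots,\sigma_N:\mathbb R^n\to\mathscr C$ some label free concave $\phi\ge0$ has*
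$$\min_{j\le N}\rho(\sigma_j)>K\rho(C).$$
*For lists with $\sigma_1\le\dots\le\sigma_N$, the same holds whenever $1\le K<1+(k-1)/N$.*

PROOF. Let $L$ be a large integer. Let $\mathscr G$ be the set of probability vectors on $\mathscr C$ whose coordinates are multiples of $1/L$. It contains the unit vectors $e_1,\dots,e_k$. Put
$$\mathscr X=\{(g,c):g\in\mathscr G,\ g_c>0\},\qquad P(g,c)=g_c/|\mathscr G|,\qquad C(g,c)=c,$$
and let $U=Y\in\mathbb R^{\mathscr G}$ be the indicator vector of $g$.

A function of $Y$ is a map $\sigma:\mathscr G\to\mathscr C$. Call it *proper* if it is one-to-one on $\{e_1,\dots,e_k\}$. In that case let $\bar\sigma$ be its relabeling with $\bar\sigma(e_c)=c$. Let $I$ be the set of $j$ for which $\sigma_j$ is proper. In a monotone list all proper members have the same relabeling, because pointwise comparable permutations are equal.

Suppose that some probability vector $(\beta_j)_{j\in I}$ satisfies
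$$\sum_{j\in I}\beta_j\,1\{\bar\sigma_j(g)=c\}\le Kg_c\qquad\text{for all } g,c.\tag{11}$$
Then items of sizes $\beta_j/K$ can be packed into $k$ bins with any capacities $g\in\mathscr G$. For a monotone list the bin number can be made nondecreasing in $j$, since $\mathscr G$ is invariant under permutations of coordinates.

Every nonnegative vector with sum at least $T=1+k/L$ dominates a member of $\mathscr G$. Proposition 3, applied to the items of positive size, therefore gives
$$1/K\le T\{1-(1-1/k)^N\},$$
or $1/K\le TN/(N+k-1)$ in the monotone case. Fix $L$, depending only on $k$, $N$ and $K$, so large that the relevant inequality is false. Then (11) has no solution.

If $I$ is nonempty, the arrays obtained by subtracting the right side of (11) from the left form a compact convex set that misses the nonpositive orthant. Strict separation gives numbers $d(g,c)\ge0$ with
$$\sum_gd(g,\bar\sigma_j(g))>K\Delta\quad\text{for all }j\in I,\qquad\text{where }\Delta=\sum_{g,c}g_c\,d(g,c).\tag{12}$$
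If $I$ is empty, take $d=0$. The entries $d(e_i,c)$ with $c\ne i$ contribute to neither side of (12). Reset them to a number $B>K\Delta$, and define
$$\phi(y)=\min_c\sum_gd(g,c)\,y_g .$$

Using the index $c$ in cell $c$ shows that $|\mathscr G|\Psi(C)\le\Delta$. On the other hand, $|\mathscr G|\Psi(\sigma_j)$ is the sum, over the cells of $\sigma_j$, of $\min_c\sum_{g\in\text{cell}}d(g,c)$. If $\sigma_j$ is not proper, one cell contains two unit vectors and costs at least $B$. If $\sigma_j$ is proper, each cell contains exactly one $e_i$. Either some cell uses an index other than its own $i$ and costs at least $B$, or the total is the left side of (12).

In all cases $\Psi(\sigma_j)>K\Psi(C)$. Since $\Psi^*\ge0$ and $K\ge1$, it follows that $\rho(\sigma_j)>K\rho(C)$. □

Taking $K=1$ shows that the family in Theorem 1 cannot be replaced by a single partition, or by a list whose length is bounded independently of $n$. The construction uses distinct points of $\mathscr X$ with equal values of $Y$. We do not determine the best constants under the additional assumption that $Y$ is one-to-one.

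Some condition on $\phi$ is also needed in the Corollary. Let $\mathscr X=\{1,2,\dots\}\times\{1,2\}$, with
$$P(i,1)=\frac{2^{-i}}{i+1},\qquad P(i,2)=\frac{2^{-i}\,i}{i+1},\qquad C(i,c)=c,$$
and let $U$ be the $i$th unit vector of $\mathbb R^\infty$. The sequences $(2^{-i}a_i)$ in which $a_i$ takes finitely many values form a linear subspace. It contains $m_1$ for every partition that is a function of $Y$, but not for $C$. Hence there is a linear functional $\ell$ that vanishes on the subspace and equals $-1$ at the moment $m_1$ of $C$. With $\phi(1,\cdot)=\ell$ and $\phi(2,\cdot)=0$ we have $\Psi(C)=-1$, while every function of $Y$ has impurity $0$.

## 4. Examples.

*Classification trees.* Let $k=2$ and let $X$ be a nominal predictor with $m$ categories. The quadratic program of Section 2 has Lagrange multipliers, so $Q_1$ is the truncation to $[0,1]$ of $\tau(Y)$ for one affine function $\tau$. Sort the categories by $\tau(Y)$. For the Gini index, the entropy and every other concave impurity, one of the cuts of this single ordering is at least as good as the given split. The cut at $\tau=1/2$ has at most twice the regret of the given split for all of them. Breiman, Friedman, Olshen and Stone (1984) obtained an ordering for a response with two classes, where it does not depend on the split.

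*Bayesian decision theory.* Let $X$ have law $P_\theta$, $\theta=1,\dots,n$, let $P$ be the average of these laws, and let $Y$ be the posterior under the uniform prior. For a prior $\pi$ and a loss $\ell(c,\theta)$, the Bayes risk of a rule with $k$ actions is (1) with
$$\phi(c,y)=n\sum_\theta\pi_\theta\,\ell(c,\theta)\,y_\theta.$$
By Theorem 1(ii), every rule has the same operating characteristic as one that draws a uniform $t$ and then uses $C_t$. By Theorem 2, it can be replaced by one nonrandomized rule with convex decision regions whose excess Bayes risk is at most $k$ times as large, for all priors and all losses at once.

*Clustering.* For differentiable label free $\phi$ with $\phi(Y)$ integrable and $n<\infty$, the quantity $\Psi-E\phi(Y)$ is the Bregman distortion generated by $-\phi$. Inequalities (6) and (7) remain true when $\Psi^*$ is replaced by any smaller number, and $E\phi(Y)\le\Psi^*$ by Jensen's inequality. Thus any clustering can be replaced by $\lceil k\log(1+1/\varepsilon)\rceil$ convex clusterings such that, for each Bregman divergence, one of them has at most $1+\varepsilon$ times its distortion.

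*Regression.* Let $\Theta$ be a real response, and put $U_a=1\{\Theta\le r_a\}$, where $r_1,r_2,\dots$ enumerates the rationals. A cell mean then encodes the whole conditional law of $\Theta$ in the cell. If $\phi$ is the least expected loss over a set of actions, each having integrable loss, then (B) holds. This includes absolute error and quantile loss when $E|\Theta|<\infty$. One family $C_t$ serves for all these criteria. Every nonnegative concave functional of the conditional law satisfies (C).

## APPENDIX A

This appendix contains the facts about affine functions and projections used in Section 2. Extended valued limits of affine functions appear in Geyer (1990). They take the place of the lexicographic order used by Burshtein et al.

**PROPOSITION 1.** *Let $s^r:\mathbb R^n\to\mathbb R^k$, $r\ge1$, be affine. Some subnet of $s^r-\min_cs^r_c$ converges pointwise to a map $S:\mathbb R^n\to[0,\infty]^k$ with $\min_cS_c=0$. For every $b\in\mathbb R^k$ the cells of $\arg\min_c\{S_c-b_c\}$ are convex.*

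*If $n<\infty$, a subsequence can be used, so that $S$ is Borel. It can be chosen together with unit vectors $u_{ij}$, $i<j$, such that, for every $b$, $u_{ij}\cdot y\le u_{ij}\cdot y'$ whenever $y$ is in cell $i$ and $y'$ is in cell $j$.*

PROOF. The subnet exists by Tychonoff's theorem. A point $y$ is in cell $c$ if and only if, for every $j$, the limit of $s^r_j(y)-s^r_c(y)$ along the subnet exists in $(-\infty,\infty]$ and
$$\lim\{s^r_j(y)-s^r_c(y)\}\ge b_j-b_c,\quad\text{with strict inequality for } j<c.\tag{13}$$
Indeed, either condition forces $S_c(y)<\infty$; for (13), take $j$ with $S_j(y)=0$. The limit is then $S_j(y)-S_c(y)$. The differences $s^r_j-s^r_c$ are affine, so (13) is preserved under convex combinations. Thus the cells are convex.

Let $n<\infty$. Every sequence of linear functionals on a finite dimensional space has a subsequence that converges pointwise in $[-\infty,\infty]$. This is clear if there is a bounded subsequence. Otherwise the norms tend to infinity, and along a subsequence the normalized functionals tend to some $f\ne0$. The subsequence tends to $\pm\infty$ off the kernel of $f$, and on the kernel we use induction on the dimension. Apply this to each $s^r_c-s^r_j$, regarded as a linear function of $(1,y)$. Then $s^r_c-\min_js^r_j=\max_j(s^r_c-s^r_j)$ converges pointwise.

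Write the gradient of $s^r_i-s^r_j$ as a nonnegative multiple of a unit vector $u^r_{ij}$, and pass to a further subsequence with $u^r_{ij}\to u_{ij}$. If $y$ is in cell $i$ and $y'$ is in cell $j>i$, then (13) gives
$$\lim(s_i^r-s_j^r)(y)\le b_i-b_j<\lim(s_i^r-s_j^r)(y').$$
Hence $u^r_{ij}\cdot y<u^r_{ij}\cdot y'$ for large $r$, and we pass to the limit. □

For $Q\in D$ and $0<t<1$, let $\gamma_Q(t)$ be the index $c$ with $Q_{c-1}<t\le Q_c$. Say that a vector $z\in(-\infty,\infty]^k$ with at least one finite entry *represents* $Q$ if
$$\arg\min_c\{z_c-ct\}=\gamma_Q(t)\qquad\text{for all } t\in(0,1).\tag{14}$$
For any $z$ and $Q$, both sides of (14) are nondecreasing, left continuous step functions of $t$. Part (a) below is the classical threshold description of isotonic regression [see Barlow, Bartholomew, Bremner and Brunk (1972)].

**PROPOSITION 2.** (a) *For $\tau\in\mathbb R^{k-1}$, the vector $z_c=\sum_{i<c}\tau_i$ represents $\Pi\tau$.*

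(b) *Suppose that $z^\alpha$ represents $Q^\alpha$, and that $z^\alpha\to z$ and $Q^\alpha\to Q$ along a net, where $z\in[0,\infty]^k$ has a finite entry. Then $z$ represents $Q$.*

(c) *Let $z$ represent $Q$, let $0=t_0<t_1\le\dots\le t_{k-1}<t_k=1$, and let $c=\arg\min_j\{z_j-\sum_{i<j}t_i\}$. Then*
$$[t_{c-1},t_c]\subset[Q_{c-1},Q_c]\qquad\text{and}\qquad c=\arg\min_j\sum_{i<j}(Q_i-t_i).$$

PROOF. (a) The left side of (14) equals $\gamma_Q$ for some $Q\in D$. For any $Q'\in D$,
$$\int_0^1\sum_{i<\gamma_{Q'}(t)}(\tau_i-t)\,dt=\sum_i\int_{Q'_i}^1(\tau_i-t)\,dt=\tfrac12|Q'-\tau|^2-\tfrac12\sum_i(1-\tau_i)^2.$$
The choice $Q'=Q$ minimizes the first integrand for every $t$. It therefore minimizes $|Q'-\tau|$, and $Q=\Pi\tau$.

(b) For all but finitely many $t$, the minimizer of $z_c-ct$ is unique and $t$ is not a coordinate of $Q$. At such $t$, both sides of (14) pass to the limit. Left continuity gives the remaining $t$.

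(c) Put $b_j=\sum_{i<j}t_i$, and let $t$ belong to the nonempty set $[t_{c-1},t_c]\cap(0,1)$. Since the $t_i$ are nondecreasing, $b_j-b_c\ge(j-c)t$ for all $j$. Hence
$$(z_j-jt)-(z_c-ct)\ge(z_j-b_j)-(z_c-b_c).$$
The right side is nonnegative, and it is positive for $j<c$. By (14), $Q_{c-1}<t\le Q_c$. This proves the inclusion. It also shows that $c$ belongs to $\mathscr A=\{j:Q_{j-1}<Q_j\}$.

By (14), $z$ is finite on $\mathscr A$. If $j<j'$ are consecutive members of $\mathscr A$, then $\gamma_Q$ jumps from $j$ to $j'$ at $Q_j\in(0,1)$, so $z_{j'}-z_j=(j'-j)Q_j$. Any two vectors that represent $Q$ thus differ by a constant on $\mathscr A$. The index $c$ belongs to $\mathscr A$ for each of them, so it is the same for both. By (a), the partial sums of $Q$ represent $\Pi Q=Q$, and the formula for $c$ follows. □

## APPENDIX B

Consider at most $N$ items with positive sizes $\lambda_1,\lambda_2,\dots$ and total size $\Lambda$. A *packing* into capacities $a_1,\dots,a_k\ge0$ assigns each item to a bin so that the total size in bin $c$ is at most $a_c$. It is *monotone* if the bin number is a nondecreasing function of the item number.

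**PROPOSITION 3.** *If a packing exists whenever $\sum_ca_c\ge T$, then $\Lambda\le T\{1-(1-1/k)^N\}$. If a monotone packing exists whenever $\sum_ca_c\ge T$, then $\Lambda\le TN/(N+k-1)$.*

PROOF. For the first assertion, arrange the sizes in decreasing order, and put $\Lambda_j=\lambda_1+\dots+\lambda_j$. Take $a_1$ slightly below $\Lambda_j$ and the other capacities slightly below $\lambda_j$. The first $j$ items can go only into bin 1, which they overfill. Hence $\Lambda_j+(k-1)\lambda_j\le T$, that is, $k\lambda_j\le T-\Lambda_{j-1}$. Therefore
$$T-\Lambda_j\ge(1-1/k)(T-\Lambda_{j-1}),$$
and induction gives the bound.

For the second assertion, keep the given order, and let $\lambda_j\ge\Lambda/N$ be a largest size. Take $a_1$ slightly below $\sum_{i\le j}\lambda_i$, take $a_k$ slightly below $\sum_{i\ge j}\lambda_i$, and take the other capacities slightly below $\lambda_j$. Item $j$ fits in no middle bin. In a monotone packing, placing it in bin 1 places all earlier items there, and placing it in bin $k$ places all later items there. Either choice overfills the bin. Hence $\Lambda+(k-1)\lambda_j\le T$, which gives the bound. □
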